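# Message Passing for Inventory Networks: Toward Sharp Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information a graph neural network (GNN) policy must exchange to control one warehouse and $K$ stores. For a stylized model with a common demand shock, Alvo, Russo, Kanoria and Lee proved that one round of message passing achieves a relative optimality gap of $O(1/\sqrt K)$. With the same model and the same scalar message, we obtain $O(1/K)$. The gap becomes exponentially small in $K$ when their cost condition is strict and store-level noise does not vanish. We also prove their conjecture that decentralized policies lose a constant fraction, given non-vanishing noise and a positive warehouse holding cost. We then remove the model's structural assumptions. For bounded demand with arbitrary dependence across stores, and for arbitrary fixed lead times, one round and $b$ broadcast bits per period give an excess cost of $O(1/\sqrt b)$ per store and period. The bound is uniform in the number of stores and the horizon, and its order in $b$ is optimal.

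## 1. Introduction

The optimal policy for a warehouse that supplies many stores generally depends on the inventory of every store. The classical simplification is the *balance relaxation*, which allows stock to be moved between stores at no cost (Eppen and Schrage 1981, Federgruen and Zipkin 1984). Only total inventory then matters. Actual shipments cannot be reversed, however, and the relaxation can be inaccurate (Doğru et al. 2009).

**The promise of message passing.** Alvo et al. (2023) propose GNN policies in which stores send vectors to the warehouse, which sums them and replies. Their Theorem 1 supports this design. In a model with a two-valued common shock, it shows that communicating total inventory achieves a cost of at most $1+C/\sqrt K$ times the optimum.

**The limits of the existing guarantee.** That theorem leaves three problems open.

- **Problem 1: The rate.** The order $1/\sqrt K$ is the size of aggregate demand fluctuations. Must a policy pay for these fluctuations?
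- **Problem 2: The need for messages.** Alvo et al. conjecture that without message passing the gap does not vanish.
- **Problem 3: The scope.** Their assumptions confine each store's demand to within a factor of two and prescribe its distribution and the lead times. They are designed to make the balance relaxation nearly exact. Do short messages suffice when it is not?

### 1.1 Our Approach

- **For Problem 1, we compare against a lower bound that retains the fluctuations.** A loss then arises only when the relaxed solution cannot be implemented, and we make this loss quadratic in the shortage.
- **For Problem 2, we treat the absence of messages as a delay.** A warehouse that sees only its own stock learns about demand one period late.
- **For Problem 3, we poll the stores.** The warehouse asks $d$ random questions of the form "is store $k$ below level $u$?" The answers drive a dual method over price processes. A horizon-free bound on how long an optimal policy tolerates backlog makes the error independent of the horizon.

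### 1.2 Summary of contributions

Theorem 1 improves the rate of Alvo et al. in their own model. Theorem 2 proves their conjecture. Theorem 3 gives a guarantee for arbitrarily correlated stores, with messages whose dimension depends on the desired accuracy but not on $K$. Theorem 4 shows that its trade-off between bits and accuracy is optimal.

### 1.3 Further related literature

**Weakly coupled systems.** Brown and Zhang (2022) prove asymptotic optimality for projects that share an observed finite-state signal. For average-reward problems with $K$ arms, Zhang et al. (2025) obtain a gap of $O(1/\sqrt K)$ with heterogeneous arms. With identical arms, and under non-degeneracy and stability conditions, Hong et al. (2026) obtain $O(1/K)$, and Gast et al. (2023) obtain exponential gaps for restless bandits. The last two works exploit cancellation of first-order fluctuations, as does our Theorem 1. All four assume conditionally independent components and an exogenous budget. Here the resource is ordered and stored, and Theorem 3 assumes no independence across stores.

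**Distribution systems.** Hu (2026) allows correlated stores and proves a factor of $5/2$ under cost conditions that include a common backlog penalty. That model has setup costs, which ours does not.

**Coordination with short messages.** Cummings et al. (2016) study the number of broadcast bits needed to coordinate a population. They introduce the ideas of broadcasting regularized prices, and of broadcasting the transcript of a convergent process. Their bound for convex programs grows linearly with the number of coupling constraints. Our problem has one such constraint for every demand history.

**Tools.** Our polling step adapts regularized dual averaging (Nesterov 2009, Xiao 2010), combined with Fenchel duality as in Agrawal and Devanur (2015). Séguret et al. (2020) sample agents within a dual method for aggregative control. Treating inventory unit by unit goes back to Axsäter (1990) and Muharremoglu and Tsitsiklis (2008).

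## 2. A Framework for One-Round Inventory Network Control

### 2.1 Network, dynamics and costs

The network starts empty and operates in periods $1,\dots,T$. Unmet demand is backlogged. A warehouse order $o_t\ge0$ arrives in period $t+L$, where $L\ge1$. A shipment $a^k_t\ge0$ reaches store $k$ after $\ell^k\in\{0,\dots,N-1\}$ periods. The demand vectors $\xi_t=(\xi_t^k)_k$ are nonnegative, bounded and independent across periods.

The *warehouse state* consists of the warehouse stock $I^w$ and the $L-1$ outstanding orders. The full state $x$ also lists the stores' inventory positions $I^k$. We write $Z$ for the sum of the coordinates of $x$.

Shipments must satisfy $\sum_ka^k\le I^w$. They raise the positions to the *levels* $y^k=I^k+a^k$, from which demand is subtracted. With the usual shift of store costs by their lead times, period $t$ costs
$$\sum_k g_t^k(y^k)+h^w\Big(I^w-\sum_ka^k\Big),$$
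where
$$g_t^k(y)=\mathbb E\Big[p^k\Big(\sum_{s=t}^{t+\ell^k}\xi^k_s-y\Big)^++h^k\Big(y-\sum_{s=t}^{t+\ell^k}\xi^k_s\Big)^+\Big].$$
We assume $0<\underline p\le p^k\le\bar p$, $0<\underline h\le h^k\le\bar h$ and $0\le h^w\le h^k$. The last condition is also used in the proof of Alvo et al.

Let $J^\pi$ be the expected total cost of a policy $\pi$, and let $J^*$ be its infimum over all nonanticipative policies. Constants $c,C>0$ may change from line to line and never depend on $K$ or $T$. We have
$$\min(\underline p,\underline h)\sum_{t,k}\inf_y\mathbb E|\xi_t^k-y|\ \le\ J^*\ \le\ CKT. \tag{1}$$
The left side bounds the store costs under any policy. For the right side, reorder each period's demand and forward it on arrival.

### 2.2 Policies and messages

**Definition 1.** A *one-round policy of width $d$* acts as follows in period $t$.

1. Store $k$ sends a vector $\phi_t(k,I_t^k)\in\mathbb R^d$. The warehouse receives the sum of these vectors.
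2. From this sum and its own state, the warehouse chooses its order and a broadcast $m_t$.
3. The edge to store $k$ computes a nonnegative bid from $(t,k,I_t^k,m_t)$ and the warehouse state.
4. If the bids total at most $I^w_t$, they are filled. Otherwise they are scaled by a common factor so that they total $I^w_t$.

The *rate* of the policy is $T^{-1}\sum_tH(m_t)$, where $H$ is entropy in bits. A policy is *decentralized* if its order depends only on $t$ and the warehouse state.

A one-round policy is an instance of Algorithm 1 of Alvo et al. with one message-passing layer and proportional allocation. The edge embeddings hold $\phi_t$ and the states of both endpoints. The node update forms the sum, the edge update copies it, and the readout produces the bids and the order. With no message-passing layer, that algorithm gives a decentralized policy.

Width $K$ can transmit the whole state. Our interest is in widths and rates that do not grow with $K$.

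## 3. A Scalar Message: Faster Convergence and the Need for Coordination

We first study the model of Alvo et al.

**Example 1.** Let $L=1$, $\ell^k=0$ and $\xi^k_t=B_tU_t^k$, with all factors independent. The shock $B_t$ equals $\gamma^H$ with probability $q\in(0,1)$ and equals $\gamma^L\in(0,\gamma^H)$ otherwise. The variable $U^k_t$ is uniform on $[\underline u^k,\bar u^k]$, where $\underline u^k<\bar u^k$ and $\bar u^k\in[1/\kappa,\kappa]$. Assume
$$\gamma^H\bar u^k\le2\gamma^L\underline u^k\ \text{ for all }k,\qquad\delta:=q\underline p-(1-q)h^w\ge0. \tag{2}$$

Put $\omega^k=\bar u^k-\underline u^k$ and $W=\sum_k\omega^k$. If the lengths $\omega^k$ are bounded away from zero, then $W$ is of order $K$.

### 3.1 Total inventory gives an exponentially small gap

**Theorem 1.** *In Example 1 there is a stationary one-round policy $\pi$, with the scalar message $\phi(k,I^k)=I^k$, such that for every $K$ and $T$,*
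$$\frac{J^\pi}{J^*}\le1+\frac CK\,e^{-c\,\delta^2W}.$$
*The constants depend only on $\underline p,\bar p,\underline h,\bar h,q,\kappa,\gamma^L,\gamma^H$.*

These are the same parameters on which the constant of Alvo et al. depends. The policy also uses the same inputs as theirs: each bid is a function of the store's inventory, its parameters and $Z$. Their policy chooses between two targets per store, whereas our targets vary continuously with $Z$.

### 3.2 Decentralized policies lose a constant fraction

**Theorem 2.** *In Example 1, suppose that $h^w>0$ and $T\ge3$. Every decentralized policy $\pi$ satisfies*
$$\frac{J^\pi}{J^*}\ge1+\frac{cW-C}{K},$$
*even if its shipments use the full history. The constants depend only on $h^w$ and the parameters listed in Theorem 1.*

Thus, for $h^w>0$, $\delta>0$ and $W$ of order $K$, one scalar message reduces the gap from a constant to $e^{-\Omega(K)}$. The condition $h^w>0$ is needed, because with free storage the warehouse could keep ample stock at no cost.

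## 4. GNN Policies for Arbitrarily Correlated Demand

We now drop the factor model, both conditions in (2), and the restrictions on lead times. After a choice of units, the only requirement on demand is the following.

**Assumption 1.** The vectors $\xi_t\in[0,1]^K$ are independent across periods, and $\mathbb E\xi^k_t\ge\mu>0$ for all $k$ and $t$.

The joint distribution of $\xi_t$ is otherwise arbitrary and may change with $t$.

### 4.1 A poll of fixed size controls a network of any size

**Theorem 3.** *Under Assumption 1, for every $K$, $T$ and integer $d\ge1$, there is a deterministic one-round policy $\pi$ of width at most $3d$ and rate at most $Cd$ such that*
$$J^\pi\le J^*+\frac{CKT}{\sqrt d}.$$
*The constant depends only on $\underline p,\bar p,\bar h,\mu,L,N$.*

For $\xi\in[0,1]$ we have $\inf_y\mathbb E|\xi-y|\ge\operatorname{Var}\xi$. By (1), therefore, $J^\pi/J^*\le1+O(1/\sqrt d)$ whenever the average demand variance is bounded below. Width $O(\varepsilon^{-2})$ then suffices for a relative gap of $\varepsilon$.

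### 4.2 The trade-off between bits and accuracy is optimal

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $b\ge1$ there are instances satisfying Assumption 1, with $K$ and $T$ arbitrarily large, on which every one-round policy $\pi$ of rate at most $b$ satisfies*
$$J^\pi\ge J^*+\frac{cKT}{\sqrt b},$$
*whatever its width. These instances have $\mu=1/2$, $L=N=1$ and all cost coefficients in $\{1,2\}$.*

For these parameters, Theorems 3 and 4 show that the best worst-case excess cost per store and period is $\Theta(b^{-1/2})$ as $b\to\infty$.

## 5. Conclusion

### 5.1 Discussion of main assumptions

Our theorems, like that of Alvo et al., concern what a GNN can represent. They do not address training. The policy of Theorem 3 uses the period and the store index as features, and we do not claim that its readout is efficiently computable.

Theorem 4 limits the rate and not the width, since a real number of unlimited precision can carry arbitrarily many bits. Its instances have periodic demand distributions.

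### 5.2 Summary and outlook

In the model of Alvo et al., communication is necessary, and one number per store removes almost the entire gap. Beyond that model, one round of short messages still suffices. It remains open whether i.i.d. demand permits a better order than $b^{-1/2}$, and whether similar bounds hold with lost sales or several warehouses.

## Outline of the appendix

Appendices A–D prove Theorems 1–4, in that order. Appendix B keeps the notation of Appendix A. All other auxiliary notation is local to its appendix. We write $\dot g$ for the right derivative of $g$, and $z^-=(-z)^+$.

## Appendix A. Faster convergence in Example 1

### A.1 Problem instantiation

Let $\gamma=\gamma^H-\gamma^L$, $\underline q=\min(q,1-q)$, $p_*=\min_kp^k$ and $\mu^k=\mathbb EU^k_t$. Let $\Xi$ denote one period's aggregate demand, and put $\tilde U=\sum_k(U^k-\mu^k)$. The conditional means of $\Xi$ are $D^H=\gamma^H\sum_k\mu^k$ and $D^L=\gamma^L\sum_k\mu^k$. Put $D=D^H-D^L$.

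Demand at store $k$ lies between $\underline\xi^k=\gamma^L\underline u^k$ and $\bar\xi^k=\gamma^H\bar u^k$. Condition (2) gives
$$\bar\xi^k\le2\underline\xi^k,\qquad\omega^k\le\underline u^k,\qquad D\ge\gamma W. \tag{3}$$
Finally, set $\beta=(\bar p+\bar h)/\gamma^L$ and $\beta'=\gamma^H/(\underline q(\underline p+\underline h))$.

### A.2 Converse bound

As in Federgruen and Zipkin (1984) and Alvo et al., define
$$R(Z)=\min\Big\{\sum_kg^k(y^k)+h^w\Big(Z-\sum_ky^k\Big):\ \sum_ky^k\le Z\Big\}.$$
Let $G(S)=\mathbb ER(S-\Xi)$.

All policies have the same cost in period 1, when nothing can be shipped. Period $t\ge2$ costs at least $R(Z_t)$, and $Z_t=Z_{t-1}+o_{t-1}-\Xi_{t-1}$. Since $\Xi_{t-1}$ is independent of the other two terms,
$$\text{the expected cost of each period }t\ge2\text{ is at least }\inf G. \tag{4}$$

**Lemma 1.** *The function $R$ is convex and differentiable. Write $\theta=R'$. There are numbers $0<Z_0\le Z_1$ and, for each $Z\ge Z_0$, a minimizer with $y^k(Z)\in[\underline\xi^k,\bar\xi^k]$, such that:*

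*(a) $\theta=-p_*$ on $(-\infty,Z_0]$ and $\theta=h^w$ on $[Z_1,\infty)$. On $[Z_0,Z_1]$ we have $\sum_ky^k(Z)=Z$ and $\dot g^k(y^k(Z))=\theta(Z)$.*

*(b) $\dot g^k$ is $(\beta/\omega^k)$-Lipschitz, and $\theta$ is $(\beta/W)$-Lipschitz.*

*(c) If $Z_0\le Z\le Z'\le Z_1$, then $Z'-Z\le D+\beta'W(\theta(Z')-\theta(Z))$.*

We prove Lemma 1 in Section A.5. By part (a), $G$ has a minimizer $S^*$.

### A.3 Achievability

Set
$$r=\frac{\delta W}{2\beta},\qquad S_0=Z_0+D^H+r,\qquad S=\max(S^*,S_0).$$
For $Z<Z_0$, define targets by sharing the shortage in proportion to the lengths $\omega^k$:
$$y^k(Z)=y^k(Z_0)-(Z_0-Z)\,\omega^k/W.$$
The policy $\pi$ orders $S-Z$ and bids $(y^k(Z)-I^k)^+$. Its orders are nonnegative, because $Z=0$ in period 1 and $Z=S-\Xi_{t-1}$ in each period $t\ge2$.

Both sources of loss are controlled by the random variable $X=(\gamma^H|\tilde U|-r)^+$.

**Lemma 2.** $G(S)\le G(S^*)+\beta\,\mathbb EX^2/(2W)$.

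*Proof.* We may assume that $S^*<S_0$. Let $s\ge0$. When the shock is high, Lemma 1 gives
$$\theta(S_0-s-\Xi)\le-\underline p+\frac\beta W(r-s-\gamma^H\tilde U)^+\le-\underline p+\delta+\frac\beta W(X-s)^+.$$
When the shock is low, we use $\theta\le h^w$. Since $-q\underline p+(1-q)h^w=-\delta$, we obtain
$$G'(S_0-s)\le\frac\beta W\,\mathbb E(X-s)^+.$$
Integrate over $0\le s\le S_0-S^*$. ∎

**Lemma 3.** *Under $\pi$, period $t\ge2$ costs at most*
$$R(Z_t)+\Big(\frac\beta2+\frac{\bar p}\gamma\Big)\frac{X^2}W,$$
*where $X$ is computed from the demand of period $t-1$.*

*Proof.* By induction, the level of store $k$ never exceeds $\bar\xi^k$. So (3) gives
$$I^k_t\le2\underline\xi^k-\xi^k_{t-1}\le\underline\xi^k. \tag{5}$$
Write $Z$ for total inventory in period $t$, and let $\Delta=(Z_0-Z)^+$. Then $\Delta\le(\Xi_{t-1}-D^H-r)^+\le X$. If the last shock was low, (3) improves this to $\Delta\le(X-\gamma W)^+$.

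*Case 1: $\Delta=0$.* By (5), every target is at least the store's position. The targets total at most $Z$, so all are reached. The cost is $R(Z)$.

*Case 2: $\Delta>0$ and $X\le\gamma W$.* The last shock must have been high. By (3) and (5),
$$I_t^k\le\underline\xi^k-\gamma\underline u^k\le\underline\xi^k-\gamma\omega^k\le y^k(Z).$$
All targets are again reached, and they total $Z$. By Lemma 1(a) and (b), the cost is at most
$$R(Z_0)+p_*\Delta+\sum_k\frac{\beta}{2\omega^k}\Big(\frac{\Delta\omega^k}W\Big)^2=R(Z)+\frac{\beta\Delta^2}{2W}.$$

*Case 3: $\Delta>0$ and $X>\gamma W$.* The bids total at least $I^w_t$, so the resulting levels total $Z$. By (5), each level is at most $y^k(Z_0)$. The cost is therefore at most $R(Z_0)+\bar p\Delta\le R(Z)+\bar pX^2/(\gamma W)$. ∎

### A.4 Proof of Theorem 1

Let $v=(\gamma^H)^2\kappa W$, which is at least $(\gamma^H)^2\sum_k(\omega^k)^2$. Hoeffding's inequality gives $\mathbb P(X>s)\le2e^{-2(r+s)^2/v}$ for $s\ge0$. Hence
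$$\mathbb EX^2\le e^{-2r^2/v}\int_0^\infty4se^{-2s^2/v}\,ds=ve^{-2r^2/v}.$$
Combining this with (4) and Lemmas 2 and 3,
$$J^\pi-J^*\le T\Big(\beta+\frac{\bar p}\gamma\Big)(\gamma^H)^2\kappa\,\exp\Big(-\frac{\delta^2W}{2\beta^2(\gamma^H)^2\kappa}\Big).$$
Jensen's inequality, conditional on the shock, gives $\mathbb E|\xi^k_t-y|\ge\underline q\gamma\mu^k\ge\underline q\gamma/(2\kappa)$ for every $y$. So $J^*\ge cKT$ by (1), and the theorem follows. ∎

### A.5 Proof of Lemma 1

We have $\dot g^k(y)=(p^k+h^k)\mathbb P(\xi^k\le y)-p^k$. This function is continuous and rises from $-p^k$ to $h^k$ on $[\underline\xi^k,\bar\xi^k]$. For each $\theta\in[-p_*,h^w]$, its level set within that range is a nonempty closed interval $Y^k(\theta)$.

As $\theta$ increases, the sums $\sum_kY^k(\theta)$ partition an interval $[Z_0,Z_1]$. For $Z\in\sum_kY^k(\theta)$, set $\theta(Z)=\theta$. Choose the points $y^k(Z)\in Y^k(\theta)$ at the same relative position in their intervals, with sum $Z$. They are nondecreasing in $Z$, and hence continuous.

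For $Z>Z_1$, keep $y(Z_1)$ and set $\theta=h^w$. For $Z<Z_0$, start from $y(Z_0)$, subtract $Z_0-Z$ at one store with $p^k=p_*$, and set $\theta=-p_*$. In each case the point satisfies the optimality conditions with multiplier $h^w-\theta(Z)$. It is therefore a minimizer, and $\theta(Z)$ is a subgradient of the convex function $R$.

The density of $\xi^k$ is at most $1/(\gamma^L\omega^k)$, which gives the Lipschitz bound on $\dot g^k$. On $[\underline\xi^k,\bar\xi^k]$, the density is at least $\underline q/(\gamma^H\omega^k)$ outside an interval of length at most $\gamma\mu^k$. For $Z\le Z'$ in $[Z_0,Z_1]$, it follows that
$$\frac{\omega^k}\beta\big(\theta(Z')-\theta(Z)\big)\le y^k(Z')-y^k(Z)\le\gamma\mu^k+\beta'\omega^k\big(\theta(Z')-\theta(Z)\big).$$
Summing over $k$ proves (b) and (c). Since $\theta$ is continuous, $R'=\theta$. ∎

## Appendix B. The cost of decentralization

### B.1 Proof of Theorem 2

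Let $\hat G(z)=qR(z)+(1-q)R(z+D)$. Conditional on the shock, $\Xi$ has variance at most $v$. Jensen's inequality and Lemma 1(b) therefore give
$$\hat G(S-D^H)\le G(S)\le\hat G(S-D^H)+C\quad\text{for all }S. \tag{6}$$

**Lemma 4.** *If $h^w>0$, there is a constant $\epsilon>0$ such that, for every $z$,*
$$\max\{\hat G(z),\hat G(z+D)\}\ge\inf\hat G+\epsilon^2W.$$

Fix a decentralized policy and a period $t\ge3$. The warehouse stock $I^w_{t-1}$ is determined by decisions made through period $t-2$. These depend only on demand through period $t-3$, and hence so does $o_{t-1}$. Thus
$$Z_t=S-\Xi_{t-2}-\Xi_{t-1},$$
where $S$ is independent of the two demands.

Condition on $S$ and put $z=S-2D^H$. By Jensen's inequality and Lemma 4, period $t$ has expected cost at least
$$q\hat G(z)+(1-q)\hat G(z+D)\ge\inf\hat G+\underline q\epsilon^2W.$$
Period 2 costs at least $\inf\hat G$ in expectation, by (4) and (6).

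By Lemmas 2 and 3, the bound $\mathbb EX^2\le v$, and (6), the policy of Appendix A costs at most $\inf\hat G+C$ in each period $t\ge2$. Therefore
$$J^\pi-J^*\ge(T-2)\underline q\epsilon^2W-CT\ge T(cW-C).$$
If the right side is positive, divide by the upper bound in (1). Otherwise the claim is trivial. ∎

### B.2 Proof of Lemma 4

Take $\epsilon<\gamma/2$. Let $\theta_1\le\theta_2\le\theta_3\le\theta_4$ be the values of $\theta$ at
$$z+\epsilon W,\quad z+D-\epsilon W,\quad z+D+\epsilon W,\quad z+2D-\epsilon W.$$
Then $\hat G'(z+\epsilon W)=q\theta_1+(1-q)\theta_3$ and $\hat G'(z+D-\epsilon W)=q\theta_2+(1-q)\theta_4$.

Suppose that both derivatives lie in $(-\epsilon,\epsilon)$. Subtracting them gives $(\theta_2-\theta_1)+(\theta_4-\theta_3)\le2\epsilon/\underline q$. Lemma 1(b) gives $\theta_3-\theta_2\le2\beta\epsilon$. With $C_1=2/\underline q+2\beta$, we conclude that $\theta_4-\theta_1\le C_1\epsilon$ and that $|\theta_i|\le(C_1+1)\epsilon$ for each $i$.

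Require $(C_1+1)\epsilon<\min(\underline p,h^w)$. By Lemma 1(a), all four points then lie in $[Z_0,Z_1]$. Lemma 1(c) gives
$$2D-2\epsilon W\le D+\beta'C_1\epsilon W.$$
By (3), this implies $\gamma\le(2+\beta'C_1)\epsilon$, which is false for a small enough constant $\epsilon$.

Hence either $\hat G'(z+\epsilon W)\le-\epsilon$ or $\hat G'(z+D-\epsilon W)\ge\epsilon$. By convexity, $\hat G$ either falls by at least $\epsilon^2W$ over $[z,z+\epsilon W]$, or rises by at least $\epsilon^2W$ over $[z+D-\epsilon W,z+D]$. ∎

## Appendix C. Near-optimality of polling

### C.1 Problem instantiation

**Penalty classes.** Let $\nu=\lfloor\sqrt d\rfloor$. Round each $p^k$ up to one of the values $p_j=\underline p+j(\bar p-\underline p)/\nu$, $1\le j\le\nu$, and let $j(k)$ be its class. This raises the cost of every policy by a factor between $1$ and $1+\bar p/(\underline p\nu)$. By (1), it suffices to prove the theorem for the rounded instance.

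Let $V_t(x)$ be the optimal cost-to-go. Let $Q_t(x,a,o)$ be the cost-to-go when the first action is $(a,o)$ and later actions are optimal. Each $g_t^k$ is convex, with slope $-p^k$ below $0$ and slope $h^k$ above $N$.

**Plans.** Fix a period $t$ and number the remaining periods $s=0,\dots,T-t$. Let $D^k_s$ be the demand at store $k$ in periods $0,\dots,s-1$. A process is *adapted* if its value at $s$ depends only on the demand vectors of those periods.

A *plan* consists of adapted orders $o_s\ge0$ and adapted, nondecreasing cumulative requests $A^k_s\ge0$. Let $O_s$ be the initial warehouse stock plus all arrivals through period $s$. The plan is *feasible* if $\sum_kA_s^k\le O_s$ for all $s$. Feasible or not, we assign it the cost
$$\Gamma=\mathbb E\sum_s\Big[\sum_kg^k_s(I^k+A^k_s-D^k_s)+\psi\Big(O_s-\sum_kA_s^k\Big)\Big],\qquad\psi(z)=h^wz^++\bar pz^-.$$

**Lean actions.** An action is *lean* if $y^k\le N$ for all $k$ and $o\le(K(N+L)-Z)^+$. Lean actions keep the state in
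$$\mathcal X=\{x:\ I^k\le N\text{ for all }k,\ \ Z\le K(N+L+1)\}.$$

**Units.** A *unit* is a pair $e=(k,u)$ with $u\in(0,N]$. Integrals over $e$ use the uniform probability measure. Let $\chi_e=\mathbb 1\{u>I^k\}$, which indicates that the store lacks the unit.

Let $\mathcal H$ be the separable Hilbert space of adapted processes with norm
$$\|v\|^2=\sum_s(s+1)^2\,\mathbb Ev_s^2.$$
By Cauchy–Schwarz, $\sum_s\mathbb E|v_s|\le2\|v\|$. Let $\mathcal P\subset\mathcal H$ be the closed convex set of nonincreasing $[0,1]$-valued processes. A process $v_e\in\mathcal P$ gives the fraction of unit $e$ that has not yet been requested. Define $c_e\in\mathcal H$ by
$$\langle c_e,v\rangle=-\mathbb E\sum_s\dot g_s^k(u-D_s^k)\,v_s.$$

**Central decisions.** A *central decision* $z$ consists of the following bounded adapted processes:

- the orders;
- for each class $j$, a nondecreasing fraction $z^j_s\in[0,1]$ of the initial backlog that has been requested;
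- for each store $k$, nondecreasing requests $X_s^k$ beyond level $N$, with $X^k_0=0$.

When all $I^k\le N$, a central decision and a family $(v_e)$ in $\mathcal P$ define the plan
$$A_s^k=z_s^{j(k)}(I^k)^-+\int_{(I^k)^+}^N(1-v_{(k,u),s})\,du+X^k_s. \tag{7}$$
Let $M_0=\sum_k(I^k)^+$, and let $M_j=\sum_{k:j(k)=j}(I^k)^-$ for $j\ge1$. For $v\in\mathcal H$, define
$$\begin{aligned}\Psi(v,z)=\frac1{KN}\,\mathbb E\sum_s\Big[&\sum_kg^k_s(N+X^k_s-D_s^k)+\sum_{j\ge1}p_jM_j(1-z^j_s)\\&+\psi\Big(O_s+M_0-KN(1-v_s)-\sum_{j\ge1}M_jz_s^j-\sum_kX_s^k\Big)\Big],\end{aligned}$$
and put $\Phi(v)=\inf_z\Psi(v,z)$.

The function $\Psi$ is nonnegative and jointly convex. It is $\Lambda$-Lipschitz in $v$, where $\Lambda=2\max(\bar p,\bar h)$. Hence $\Phi$ is convex and $\Lambda$-Lipschitz. Both functions depend on the state only through $I^w+M_0$, the outstanding orders and $M_1,\dots,M_\nu$.

### C.2 Proof overview

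We construct an action whose expected excess cost-to-go is $O(K/\sqrt d)$ at every state that can be reached. The construction rests on four lemmas, which we prove in Sections C.4–C.7.

The first lemma turns plans into actions.

**Lemma 5.** *(a) Given any plan, bid $A_0^k$, allocate proportionally and order $o_0$. This action satisfies $Q_t\le\Gamma$. Consequently $V_t=\inf\Gamma$, and $V_t$ is convex and Lipschitz.*

*(b) If all $I^k\le N$, truncating an action to make it lean does not increase $Q_t$.*

The lean feasible actions form a compact set. We can therefore fix an optimal Markov policy $\pi^*$ that is lean on $\mathcal X$. Let $f_t^w$ and $f_t^k$ be the right derivatives of $V_t$ in $I^w$ and $I^k$. The second lemma removes the dependence on the horizon.

**Lemma 6.** *The following hold for every $t$ and every $x\in\mathcal X$.*

*(a) $f_t^w(x)\le C$, and $f_t^k(x)\le C$ whenever $I^k<0$.*

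*(b) Run $\pi^*$ from $x$. Let $\zeta$ count the initial consecutive periods in which some level is negative. Then $\mathbb E\zeta\le C$.*

The third lemma isolates the part of the problem that depends on individual stores.

**Lemma 7.** *For $x\in\mathcal X$, the plan (7) satisfies*
$$\Gamma\le KN\Big[\int\chi_e\langle c_e,v_e\rangle\,de+\Psi\Big(\int\chi_ev_e\,de,\ z\Big)\Big]. \tag{8}$$
*The right side equals $V_t(x)$ for some $z^*$ and some family $(v_e^*)$ in $\mathcal P$ with $\sup_e\|v_e^*\|^2\le C$.*

The fourth lemma shows that $d$ values of $\chi$ are enough to nearly minimize this expression.

**Lemma 8.** *Let $e_1,\dots,e_d$ be independent uniform units. Using only $\Phi$, $(c_e)$, these units and the bits $\chi_{e_1},\dots,\chi_{e_d}$, one can construct $\hat v\in\mathcal H$ and a family $(\bar v_e)$ in $\mathcal P$ with the following property. Write $\bar v=\int\chi_e\bar v_e\,de$. For every family $(v^*_e)$ in $\mathcal P$, with $v^*=\int\chi_ev_e^*\,de$,*
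$$\begin{aligned}&\mathbb E\Big[\int\chi_e\langle c_e,\bar v_e\rangle\,de+\Phi(\hat v)+\Lambda\|\hat v-\bar v\|\Big]\\&\qquad\le\int\chi_e\langle c_e,v^*_e\rangle\,de+\Phi(v^*)+\frac{\Lambda^2+\sup_e\|v^*_e\|^2}{\sqrt d}.\end{aligned}$$
*The expectation is over the sampled units.*

### C.3 Proof of Theorem 3

**Messages.** In each period, draw fresh units $e_i=(k_i,u_i)$, $1\le i\le d$. Store $k$ sends:

- the $d$ indicators $\mathbb 1\{k=k_i,\ I^k<u_i\}$;
- the number $(I^k)^+$;
- the $\nu$ numbers $(I^k)^-\mathbb 1\{j(k)=j\}$.

The width is $d+1+\nu\le3d$. The sum reveals the bits $\chi_{e_i}$ and the totals $M_0,\dots,M_\nu$, so the warehouse also learns $Z$.

The warehouse rounds $M_0$ up, and every other $M_j$ down, to a multiple $\hat M_j$ of $K/(2d)$. It broadcasts the bits and the rounded totals.

**The rounded state.** Our actions will be lean, so every visited state has $I^k\le N$ and $Z\le K(N+L)$. Form $\hat x$ by adding $\hat M_0-M_0$ to $I^w$ and multiplying each negative $I^k$ by $\hat M_{j(k)}/M_{j(k)}$. Then $\hat x\ge x$, and
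$$\Delta:=\|\hat x-x\|_1\le\frac{(\nu+1)K}{2d}\le\frac K{\sqrt d}.$$
All states between $x$ and $\hat x$ lie in $\mathcal X$. Raising one coordinate at a time and applying Lemma 6(a) gives
$$V_t(\hat x)\le V_t(x)+C\Delta. \tag{9}$$
The states $x$ and $\hat x$ have the same $\chi$. The functions $\Psi$ and $\Phi$ of $\hat x$ are determined by the warehouse state and the broadcast.

**Actions.** Every edge applies Lemma 8 to $\hat x$. By a common rule, it then selects $z$ with $\Psi(\hat v,z)\le\Phi(\hat v)+d^{-1/2}$. The selection can be made measurable. Indeed, $\Psi$ is Lipschitz in $v$ and in the warehouse state, uniformly in $z$, so countably many choices of $z$ suffice.

Store $k$ bids
$$z_0^{j(k)}(I^k)^-+\int_{(I^k)^+}^N(1-\bar v_{(k,u),0})\,du. \tag{10}$$
The warehouse orders $\min\{o_0,(K(N+L)-Z)^+\}$, where $o_0$ is the first order in $z$. This action is lean.

**Cost.** Let $\hat A$ be the plan (7) for $\hat x$ built from $(\bar v_e)$ and $z$, and let $\hat\Gamma$ be its cost. We have
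$$\Psi(\bar v,z)\le\Phi(\hat v)+d^{-1/2}+\Lambda\|\hat v-\bar v\|.$$
Lemmas 7 and 8 therefore give
$$\mathbb E\hat\Gamma\le V_t(\hat x)+CK/\sqrt d. \tag{11}$$

We convert $\hat A$ into a plan for $x$. Add $z_0^{j(k)}(\hat I^k-I^k)$ to $\hat A^k_0$. Add $\hat I^k-I^k$ to $\hat A_s^k$ for every $s\ge1$. Add $\Delta$ to the order at $s=1$. The first requests of this plan are exactly (10).

In each period $s\le L$, the arguments of the functions $g_s^k$ and $\psi$ fall by a total of $\Delta$. In later periods they are unchanged. So the new plan costs at most $\hat\Gamma+\bar p(L+1)\Delta$. By Lemma 5, (9) and (11), our action satisfies
$$\mathbb EQ_t(x,a,o)\le V_t(x)+CK/\sqrt d.$$

The poll in period $t$ is independent of the state $x_t$. The telescoping identity
$$J^\pi-J^*=\sum_t\mathbb E\big[Q_t(x_t,a_t,o_t)-V_t(x_t)\big]$$
now gives the claimed cost bound on average over the polls. Fix a sequence of polls that does at least as well as the average. The resulting policy is deterministic.

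**Rate.** We have $M_0\le KN$. Moreover, $(I^k_t)^-\le(y^k_{t-1})^-+1$ and $g_t^k(y)\ge\underline py^-$. For $j\ge1$, the time average of $\mathbb EM_j$ is therefore at most $K+J^\pi/(\underline pT)\le CK$.

Each rounded total is thus described by a nonnegative integer whose time-averaged mean is at most $Cd$. A nonnegative integer variable with mean $a$ has entropy at most $\log_2(e(1+a))$. By concavity, the rate is at most $d+(\nu+1)\log_2(Cd)=O(d)$. ∎

### C.4 Proof of Lemma 5

(a) In every period, bid the requests that are still unfilled and allocate proportionally. By induction, the cumulative shipments satisfy
$$\tilde A^k_s\le A^k_s,\qquad\sum_k\tilde A^k_s=\min\Big\{O_s,\sum_kA^k_s\Big\}.$$
Store costs exceed those in $\Gamma$ by at most $\bar p(O_s-\sum_kA_s^k)^-$. The warehouse pays $h^w(O_s-\sum_kA^k_s)^+$. So the actual cost is at most $\Gamma$.

For feasible plans, $\Gamma$ is the actual cost. Hence $V_t=\inf\Gamma$. The set of plans is convex and does not depend on $x$. The cost $\Gamma$ is jointly convex, and it is Lipschitz in $x$ uniformly over plans. Both properties pass to $V_t$.

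(b) Take any feasible plan that begins with the given action. First replace $A_s^k$ by $\min\{A_s^k,\ N+D_s^k-I^k\}$. This preserves monotonicity and feasibility. It does not raise the cost, because $h^w\le h^k$.

Next, cap the cumulative orders $o_0+\dots+o_s$ at $(K(N+L)-Z+\sum_kD_s^k)^+$. They remain nondecreasing. Whenever the cap binds,
$$O_{s+L}\ge\sum_k(N+L+D^k_s-I^k)\ge\sum_k(N+D^k_{s+L}-I^k)\ge\sum_kA^k_{s+L}.$$
So the plan stays feasible, and its cost does not increase. Its first action is the truncated one. ∎

### C.5 Proof of Lemma 6

Let $(a,o)$ be the action of $\pi^*$ at $x$. Derivatives with index $t+1$ are evaluated at the next state, and they vanish at $T+1$. Let $\mathbf 1_w$ and $\mathbf 1_k$ be the coordinate vectors of $I^w$ and $I^k$.

**Step 1: One-period inequalities.** We claim the following.

1. $f^w_t\le h^w+\mathbb Ef^w_{t+1}$. If $o>0$, then also $f^w_t\le h^wL$.
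2. If $y^k<0$, then $\max(f_t^w,f_t^k)\le-\underline p+\mathbb Ef_{t+1}^k$.
3. If $a^k>0$, then $f_t^k\le f_t^w$.
4. $f_t^w\ge-\bar pL$.

For (1), keep a small amount of extra stock at the warehouse. If $o>0$, we may also deduct it from the order, so that it is held for at most $L$ periods. For (2), place the extra stock at store $k$. In both cases, limits pass through expectations because $V_{t+1}$ is Lipschitz.

For (3), fix $\epsilon>0$. Mix optimal feasible plans for $x$ and $x+\epsilon\mathbf 1_w$, with weights $1-\alpha$ and $\alpha$. For small $\alpha$, the mixture immediately ships at least $\alpha\epsilon$ to store $k$. It can therefore be run at the same cost from $x+\alpha\epsilon\mathbf 1_k$. By convexity,
$$f_t^k\le\frac{V_t(x+\alpha\epsilon\mathbf 1_k)-V_t(x)}{\alpha\epsilon}\le\frac{V_t(x+\epsilon\mathbf 1_w)-V_t(x)}\epsilon.$$
Now let $\epsilon\downarrow0$.

For (4), take a plan for $x+\epsilon\mathbf 1_w$, add $\epsilon$ to its first order, and use it from $x$. Its cost $\Gamma$ rises by at most $\bar pL\epsilon$.

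**Step 2: A process that drifts upward during backlog.** Define
$$F_t(x)=\max\big(\{f^w_t(x)\}\cup\{f^k_t(x):I^k<0\}\big),\qquad P=\max\Big\{0,\ \sup_{t,\,x\in\mathcal X}f_t^w(x)\Big\}.$$
The number $P$ is finite by Lemma 5(a).

If $I^k<0$, then $y^k<0$ or $a^k>0$. If $y^k<0$, then the next position of store $k$ is negative. Inequalities (1)–(3) therefore give
$$F_t\le h^w+\mathbb EF_{t+1},\qquad\text{and}\qquad F_t\le-\underline p+\mathbb EF_{t+1}\ \text{ if some level is negative}. \tag{12}$$
Backward induction with (2) and (3) also gives $F_t\le P$ on $\mathcal X$.

**Step 3: Bounding $P$.** Run $\pi^*$ from $x$. Consider the periods before the first positive order, or all remaining periods if there is none. Let $n_+$ and $n_-$ be the expected numbers of these periods with $Z\ge0$ and with $Z<0$.

Total demand over the periods counted by $n_+$ is at most $K(N+L+2)$. Whether a period is counted is decided before its demand is drawn. Hence $n_+\le\bar n:=(N+L+2)/\mu$.

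When $Z<0$, some level is negative. Iterating (1) and (12) up to the first positive order gives, respectively,
$$f_t^w\le h^w(\bar n+n_-+L),\qquad f_t^w\le F_t\le h^w\bar n-\underline pn_-+P.$$
Multiply the first inequality by $\underline p$ and the second by $h^w$, and add them. The terms in $n_-$ cancel, leaving
$$(\underline p+h^w)f_t^w\le(\underline p+h^w)h^w(\bar n+L)+h^wP.$$
Taking the supremum gives $P\le h^w(\bar n+L)(1+h^w/\underline p)$. Since $F_t\le P$, this proves (a).

Finally, (4) and (12) give $-\bar pL\le F_t\le-\underline p\,\mathbb E\zeta+P$, which proves (b). ∎

### C.6 Proof of Lemma 7

Fix $k$, $s$ and a demand history, and suppress their indices. On $(I,N+X]$, let $\rho(u)\in[0,1]$ be the unrequested fraction at $u$. It equals $1-z^{j(k)}$ for $u\le0$, equals $v_{(k,u)}$ for $0<u\le N$, and is zero above $N$. By (7), $I+A=N+X-\int\rho$.

Since $\dot g$ is nondecreasing, a given mass $\int\rho$ maximizes $\int\dot g(u-D)\rho(u)\,du$ when it fills the top of the interval. Therefore
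$$\begin{aligned}g(I+A-D)&\le g(N+X-D)-\int\dot g(u-D)\rho(u)\,du\\&=g(N+X-D)+p(1-z^{j(k)})I^--\int_{I^+}^N\dot g(u-D)\,v_{(k,u)}\,du.\end{aligned} \tag{13}$$
Writing $v=\int\chi_ev_e\,de$, we also have
$$\sum_kA^k_s=\sum_{j\ge1}M_jz^j_s+KN(1-v_s)-M_0+\sum_kX_s^k.$$
Substituting these two relations into $\Gamma$ proves (8).

Now let $A$ be the plan generated by $\pi^*$. Keep its orders, and set
$$v^*_{(k,u),s}=\mathbb 1\{u>I^k+A^k_s\},\qquad X_s^k=(I^k+A_s^k-N)^+.$$
Leanness gives $X_0^k=0$. Let $z_s^{*j}$ be the fraction of the initial class-$j$ backlog covered by shipments through period $s$, or $1$ if $M_j=0$.

Under this plan, each store's unrequested mass fills the top of its interval. So (13) holds with equality when each store uses its own backlog fraction. These fractions enter the total only through their class totals. Hence the right side of (8) equals $V_t(x)$.

It remains to bound $\|v^*_{(k,u)}\|$. Let $\tau$ be the first $s$ with $D_s^k\ge N$, capped at the end of the horizon. Let $\zeta$ count the consecutive periods, starting from $\tau$, in which some level is negative. Unless the horizon has ended, at $s=\tau+\zeta$ we have $I^k+A_s^k\ge D_s^k\ge N\ge u$. Therefore
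$$\|v^*_{(k,u)}\|^2\le\mathbb E\sum_{s<\tau+\zeta}(s+1)^2\le\mathbb E(\tau+\zeta)^3.$$

For $s\ge N/\mu$, Hoeffding's inequality gives $\mathbb P(\tau>s)\le e^{-2(\mu s-N)^2/s}$. Lemma 6(b) and Markov's inequality give a constant $n_0$ such that $\mathbb P(\zeta\ge n_0)\le1/2$ from every period and every state in $\mathcal X$. By the Markov property, $\mathbb P(\zeta\ge in_0)\le2^{-i}$. Both third moments are thus bounded by constants. ∎

### C.7 Proof of Lemma 8

Let $\eta=d^{-1/2}$, and let $\Phi^*$ be the convex conjugate of $\Phi$. Since $\Phi$ is convex and $\Lambda$-Lipschitz,
$$\Phi(v)=\sup_{\|\lambda\|\le\Lambda}\{\langle\lambda,v\rangle-\Phi^*(\lambda)\}. \tag{14}$$

**Construction.** Start from $S_0=0$. For $i=1,\dots,d$, let $\lambda_i$ maximize
$$\varphi_i(\lambda)=\langle\lambda,S_{i-1}\rangle-i\Phi^*(\lambda)-\frac{\|\lambda\|^2}{2\eta}.$$
For every unit $e$, define the response
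$$v_{e,i}=\arg\min_{v\in\mathcal P}\{\langle c_e+\lambda_i,v\rangle+\eta\|v\|^2\}.$$
Then put $Y_i=\chi_{e_i}v_{e_i,i}$ and $S_i=S_{i-1}+Y_i$. Both optimizers exist and are unique by strong convexity. The response is a projection onto $\mathcal P$, so it is measurable in $e$.

The outputs are $\hat v=S_d/d$ and $\bar v_e=d^{-1}\sum_iv_{e,i}$.

**Optimization error.** Let
$$U_i=\sup_\lambda\Big\{\langle\lambda,S_i\rangle-i\Phi^*(\lambda)-\frac{\|\lambda\|^2}{2\eta}\Big\},\qquad U_0=0.$$
Strong concavity gives $\varphi_i(\lambda)\le\varphi_i(\lambda_i)-\|\lambda-\lambda_i\|^2/(2\eta)$. Hence
$$\begin{aligned}U_i&\le\varphi_i(\lambda_i)+\langle\lambda_i,Y_i\rangle+\tfrac\eta2\|Y_i\|^2\\&\le U_{i-1}-\Phi^*(\lambda_i)+\langle\lambda_i,Y_i\rangle+\tfrac\eta2\|Y_i\|^2.\end{aligned}$$
By (14), $U_d\ge d\,\Phi(\hat v)-\Lambda^2/(2\eta)$. Fenchel's inequality gives $-\Phi^*(\lambda_i)\le\Phi(v^*)-\langle\lambda_i,v^*\rangle$. Summing over $i$,
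$$\Phi(\hat v)\le\Phi(v^*)+\frac1d\sum_i\Big[\langle\lambda_i,Y_i-v^*\rangle+\frac\eta2\|Y_i\|^2\Big]+\frac{\Lambda^2}{2\eta d}. \tag{15}$$

**Sampling error.** Given $e_1,\dots,e_{i-1}$, the vector $Y_i$ has mean $\int\chi_ev_{e,i}\,de$. Orthogonality of martingale differences gives $\mathbb E\|\hat v-\bar v\|^2\le d^{-2}\sum_i\mathbb E\|Y_i\|^2$. By the arithmetic–geometric mean inequality,
$$\Lambda\,\mathbb E\|\hat v-\bar v\|\le\frac\eta{2d}\sum_i\mathbb E\|Y_i\|^2+\frac{\Lambda^2}{2\eta d}. \tag{16}$$

**Conclusion.** Combine (15) and (16), and integrate out each $e_i$. The left side of the lemma is at most
$$\Phi(v^*)+\frac{\Lambda^2}{\eta d}+\frac1d\sum_i\mathbb E\Big[\int\chi_e\big(\langle c_e+\lambda_i,v_{e,i}\rangle+\eta\|v_{e,i}\|^2\big)\,de-\langle\lambda_i,v^*\rangle\Big].$$
By the definition of $v_{e,i}$, replacing it with $v_e^*$ cannot decrease the integrand. After this replacement the terms in $\lambda_i$ cancel, and the stated bound follows. ∎

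## Appendix D. The communication lower bound

### D.1 Problem instantiation

We describe an instance with demands in $[0,2]$. Halving all quantities then gives Assumption 1 with $\mu=1/2$.

Let $n$ be a multiple of 9. There are $n$ *leaders* with $(h,p)=(2,1)$ and $n$ *followers* with $(h,p)=(1,2)$. Set $h^w=1$, $L=1$ and $\ell^k=0$. All demands in period 1 equal 1. The remaining periods form independent cycles of three phases, with the following demands.

| | Phase 1 | Phase 2 | Phase 3 |
|---|---|---|---|
| Leader $i$ | $2(1-s_i)$ | $2\sigma_i$ | $1$ |
| Follower $i$ | $2$ | $2(1-\sigma_i)$ | $1$ |

The vector $s\in\{0,1\}^n$ has exactly one 1 in each block of nine coordinates, placed uniformly and independently across blocks. The $\sigma_i$ are fair bits, independent of each other and of $s$.

The instance is designed so that the warehouse can predict its phase-3 requirement only if each follower knows its leader's bit $s_i$ in phase 2.

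### D.2 Converse bound

Let $y^{\mathrm l},y^{\mathrm f}\in\mathbb R^n$ be the phase-2 levels of the leaders and the followers. Put
$$\varphi(y)=(3-y)^+-(1-y)^+,$$
applied coordinatewise. This function is nonincreasing and 1-Lipschitz, and $\varphi(2s_i)=\varphi(1+s_i)=2-s_i$.

**Lemma 9.** *There is a number $J_0$ such that, under every policy, each cycle has expected cost at least*
$$J_0+\tfrac14\,\mathbb E\|\varphi(2s)-\varphi(y^{\mathrm f})\|_2.$$
*Some policy has expected cost exactly $J_0$ in every cycle.*

*Proof.* Write $\rho(z)=hz^++pz^-$ for a store's cost. We work backward through the cycle.

*Phase 3.* A store with position $I$ and level $y\ge I$ pays
$$\rho(y-1)\ge h(I-1)^++|y-\max(1,I)|.$$
Add the warehouse cost and apply the triangle inequality. The phase costs at least
$$\sum_kh^k(I^k-1)^++\Big|I^w-\sum_k(1-I^k)^+\Big|. \tag{17}$$
The stock $I^w$ is fixed before $\sigma$ is drawn. Up to a term that is also fixed by then,
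$$\sum_k(1-I^k)^+\quad\text{equals}\quad\sum_i\sigma_i\big(\varphi(y_i^{\mathrm l})-\varphi(y_i^{\mathrm f})\big).$$
For independent uniform signs $\varepsilon_i$ and real numbers $a_i$, symmetry and Khintchine's inequality give $\mathbb E|a_0+\sum_{i\ge1}\varepsilon_ia_i|\ge\frac12(\sum_{i\ge1}a_i^2)^{1/2}$. So the last term of (17) has conditional mean at least $\frac14\|\varphi(y^{\mathrm l})-\varphi(y^{\mathrm f})\|_2$.

*Phase 2.* At level $y$, a store's expected phase-2 cost plus its share of the first sum in (17) is
$$\Gamma_2(y)=\tfrac12[\rho(y)+\rho(y-2)]+\tfrac h2[(y-1)^++(y-3)^+].$$
For a follower, this convex function is minimized on $[1,2]$. For a leader, its slope is $-1$ below 0, is $1/2$ on $(0,1)$, and is $3/2$ on $(1,2)$. A leader with position $I$ and level $y\ge I$ thus has
$$\Gamma_2(y)\ge\Gamma_2(I^+)+\tfrac12|y-I^+|.$$

*Phase 1.* A follower's cost is nonnegative and vanishes at level 2. For a leader at level $y_1$, define
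$$\Gamma_1(y_1)=\tfrac19[\rho(y_1)+\Gamma_2(y_1^+)]+\tfrac89[\rho(y_1-2)+\Gamma_2((y_1-2)^+)].$$
The slope of $\Gamma_1$ is at most $\frac19\cdot\frac72-\frac89=-\frac12$ below 2, and is at least 2 above 2. Hence $\Gamma_1(y_1)\ge\Gamma_1(2)+\frac12|y_1-2|$. The leader's next position $I=y_1-2+2s_i$ satisfies $|I^+-2s_i|\le|y_1-2|$.

Let $J_0$ be $n$ times the sum of the leader's $\Gamma_1(2)$ and the follower's $\min\Gamma_2$. Adding the three phases, the cycle costs at least
$$J_0+\tfrac12\mathbb E\|y^{\mathrm l}-2s\|_1+\tfrac14\mathbb E\|\varphi(y^{\mathrm l})-\varphi(y^{\mathrm f})\|_2.$$
Since $\varphi$ is 1-Lipschitz, the triangle inequality gives the first claim.

For the second claim, use level 2 at every store in phase 1. In phase 2, use $y^{\mathrm l}_i=2s_i$ and $y^{\mathrm f}_i=1+s_i$. In phase 3, use $\max(1,I^k)$. All shipments are nonnegative, and their total is known one period in advance:

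- in phase 1, because the preceding demand is deterministic;
- in phase 2, because the total is $n+n/9$;
- in phase 3, because $\varphi(y^{\mathrm l})=\varphi(y^{\mathrm f})$.

The warehouse can therefore order exactly what it will ship. Every inequality above is then an equality. ∎

### D.3 Proof of Theorem 4

Fix a one-round policy of rate at most $b$. In a given cycle, let $\hat s_i=\mathbb 1\{y_i^{\mathrm f}>3/2\}$. Let $E$ be the number of indices with $\hat s_i\ne s_i$, and put $\epsilon=\mathbb E[E]/n$.

Each such index has $|\varphi(2s_i)-\varphi(y_i^{\mathrm f})|\ge1/2$. By Lemma 9, the expected cost of the cycle exceeds $J_0$ by at least
$$\tfrac18\,\mathbb E\sqrt E\ge\tfrac18\,\epsilon\sqrt n. \tag{18}$$

Let $\mathcal G$ be the demand history before the cycle. At the start of phase 2, the warehouse state and all follower positions are determined by $\mathcal G$. The followers' bids are therefore determined by $\mathcal G$ and the phase-2 broadcast $m$.

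Proportional allocation multiplies these bids by a single factor, and every $\hat s_i$ is nondecreasing in that factor. So $\hat s$ is determined by $\mathcal G$, $m$ and $\sum_i\hat s_i$. Let $H_2$ be the binary entropy function. Subadditivity and concavity give $H(s\mid\hat s)\le nH_2(\epsilon)$, and hence
$$\frac n3\le\frac n9\log_29=H(s\mid\mathcal G)\le H(m)+\log_2(n+1)+nH_2(\epsilon).$$

At least a quarter of all periods are in phase 2. So $H(m)$ averages at most $4b$ over the cycles. Let $n$ be the smallest multiple of 9 with $4b+\log_2(n+1)\le n/6$, so that $n\le Cb$. By concavity, the average error $\bar\epsilon$ over the cycles satisfies $H_2(\bar\epsilon)\ge1/6$. This implies $\bar\epsilon\ge1/50$.

Period 1 costs the same under every policy. Since $K=2n$, inequality (18) gives
$$J^\pi-J^*\ge\frac{T-1}3\cdot\frac{\sqrt n}{400}\ge\frac{cKT}{\sqrt b}.$$

To make $K$ arbitrarily large, replace each store by $r$ copies that face identical demands. Given a one-round policy for the enlarged network, average the levels over copies and divide the warehouse quantities by $r$. By convexity, this gives a feasible policy for the original instance whose cost is at most $J^\pi/r$.

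The averaged follower bids are still determined by $(\mathcal G,m)$ and are scaled by one common factor. The preceding argument therefore applies to the averaged policy. The optimal cost of the enlarged network is at most $r$ times that of the original. So the lower bound on the gap and the number of stores both grow by the factor $r$. ∎
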